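\documentclass[letterpaper]{article}
\usepackage{times,mathtools,amsthm,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Efficient Adaptive Task Collaboration in Dominant Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider adaptive task allocation with execution uncertainty. Tasks are attempted one at a time, in any order, and succeed independently. Their costs and probabilities of success are private, and the agents' total valuation of completed tasks is monotone. Post-execution verification (PEV) makes efficient allocation an ex-post equilibrium, but this relies on each agent believing the others' reports. We determine when that reliance can be removed. If the total valuation always satisfies gross substitutes, a modified PEV mechanism is efficient in dominant strategies. Otherwise, provided that each agent has at most one task, no efficient mechanism stays truthful under arbitrarily small doubts about the others' probabilities of success. We then bound the fraction of the optimal welfare that randomised dominant-strategy mechanisms can guarantee with $m$ single-task workers. It is exactly $1/m!$ when a public value requires all of them to succeed. It lies between $1/m$ and $2^{O(\log^* m)}/m$ when a requester has a private monotone submodular valuation.
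\end{abstract}

\section{Introduction}
When workers can fail, a good allocation reacts to their results. A platform calls a second courier if the first does not deliver, and it cancels the rest of a project if an essential part goes wrong. Whether a worker is hired therefore depends on how reliable her colleagues really are, which neither she nor the platform knows.

The standard solution is post-execution verification (PEV), introduced by Porter et al.\ (2002; 2008). It pays each agent the realised welfare of the others. It has been extended to trust information (Ramchurn et al.\ 2009) and to uncertain durations (Stein et al.\ 2011; Conitzer and Vidali 2014). Zhao, Ramchurn and Jennings (2015) identified multilinearity in the probabilities of success as the condition under which it works. In these general settings, however, truthfulness is only an ex-post equilibrium. An agent who suspects that a colleague is less reliable than reported may gain by lying.

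Zhao et al.\ regard ex-post truthfulness as the best available guarantee, and in full generality this is right. With precedence constraints, no dominant-strategy mechanism is efficient, individually rational and free of deficit (Porter et al.\ 2002). Dominant strategies are known to be possible for one-shot allocations in which an agent's own value does not depend on the others' results (Porter et al.\ 2002; Cai et al.\ 2013). To our knowledge, it was not known which collaborations admit them once the allocation adapts to results.

We answer this question for independent tasks that can be attempted in any order, with additive costs and a monotone total valuation. The boundary is the gross substitutes condition of Kelso and Crawford (1982). If the total valuation always satisfies it, one change to the PEV payments gives an efficient dominant-strategy mechanism, even with private valuations and externalities (Theorem~\ref{thm:suff}). If it does not, and each agent has at most one task, then every efficient mechanism is broken by arbitrarily small doubts about a colleague (Theorem~\ref{thm:nec}). This holds for randomised mechanisms with unrestricted payments, and collecting the agents' opinions of each other does not help (Corollary~\ref{cor:trust}).

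We also measure what is lost beyond the boundary. When a public value requires all of $m$ single-task workers to succeed, no dominant-strategy mechanism has a better guarantee than ordering them at random, which gives $1/m!$ of the optimal welfare (Theorem~\ref{thm:and}). When a requester's valuation is private, monotone and submodular, stopping at the first success is optimal up to a factor $2^{O(\log^*m)}$ (Theorem~\ref{thm:sub}). In both settings PEV obtains the full welfare in ex-post equilibrium.

The allocation rule in Theorem~\ref{thm:suff} and the argument for its optimality come from the literature on Pandora's box (Weitzman 1979; Kleinberg, Waggoner and Weyl 2016; Singla 2018). Choi (2026) shows that gross substitutes is necessary for a uniformly optimal index rule in bundle search, and sufficient within a class of preferences. Sompolinsky et al.\ (2026) study strategic boxes when only the first success is used. Our contribution is the characterisation of incentives and the welfare bounds. None of our impossibility results assumes an index rule.

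\section{The Model}
There are $n$ agents $N=\{1,\dots,n\}$ and a set $E$ of $m$ tasks, partitioned into possibly empty sets $E_i$. Only agent $i$ can attempt the tasks in $E_i$, each at most once. A job that several workers could do is represented by one task per worker.

Attempting $e$ costs its owner $c_e\ge0$, whatever the result. It succeeds with \textbf{probability of success (PoS)} $p_e\in(0,1]$, independently of other tasks. We call $r_e=c_e/p_e$ the \textbf{cost per success}, and write $c(S)$ and $r(S)$ for sums over $S$. The \textbf{state} is the random set $R\subseteq E$ of tasks that would succeed if attempted.

An \textbf{allocation} $\tau$ is a decision tree. Given the results so far, it either stops or selects a new task. In state $R$ it attempts a set $A$ and completes the set $S=A\cap R$. The results of unattempted tasks are never observed.

Agent $i$ values the completed set at $v_i(S)$, where $v_i(\emptyset)=0$. The function $v_i$ belongs to a known set $\mathcal V_i$, which is a singleton if $v_i$ is public. We assume throughout that the \textbf{total valuation} $V=\sum_i v_i$ is monotone for every profile in $\prod_i\mathcal V_i$. The \textbf{type} of $i$ is $\theta_i=(v_i,(c_e,p_e)_{e\in E_i})$, and all costs and PoS are possible. In a \textbf{procurement} setting, a requester has valuation $V$ and no tasks, and the other agents, the workers, have zero valuation.

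With at most one task per agent, this is an instance of the model of Zhao et al.\ (2015) whose allocations are decision trees. All expected valuations are multilinear in PoS.

A \textbf{mechanism} collects reports $\hat\theta$ and chooses an allocation, possibly at random. It then charges each agent a payment $x_i$ of finite expectation. Payments may depend on the reports, the random choices and all observed results.

\subsection{Solution Concepts}
The welfare of an allocation is $\Ex[V(S)-c(A)]$. Let $W(\theta)\ge0$ be its maximum over all allocations.

\begin{definition}
A mechanism \textbf{guarantees} $\alpha$ if, for every $\theta$, its expected welfare under truthful reports is at least $\alpha W(\theta)$. It is \textbf{efficient} if it guarantees $1$.
\end{definition}

For $q\in[0,1]^{E\setminus E_i}$, let $u_i(\theta_i,\hat\theta,q)$ be the expectation of $v_i(S)-c(A\cap E_i)-x_i$ when $i$ has type $\theta_i$, the reports are $\hat\theta$, and the others' tasks succeed with probabilities $q$. The others' true types affect $i$ only through $q$.

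\begin{definition}
A mechanism is \textbf{$\delta$-truthful} if
\[
u_i(\theta_i,(\theta_i,\hat\theta_{-i}),q)\ge u_i(\theta_i,(\hat\theta_i,\hat\theta_{-i}),q)
\]
for all $i,\theta_i,\hat\theta_i,\hat\theta_{-i}$ and all $q$ with $|q_e-\hat p_e|\le\delta$ for every $e\notin E_i$.
\end{definition}

The case $\delta=0$ is \textbf{ex-post truthfulness}. The case $\delta=1$ is dominant-strategy incentive compatibility, and we then call the mechanism \textbf{truthful}. Allowing $q_e=0$ changes nothing, since $u_i$ is continuous in $q$. A truthful mechanism is therefore truthful in every fixed state of the others' tasks. This state-by-state view is familiar from bandit auctions (Babaioff, Sharma and Slivkins 2014).

\begin{definition}
A mechanism is \textbf{individually rational} if $u_i(\theta_i,(\theta_i,\hat\theta_{-i}),q)\ge0$ for all $i,\theta_i,\hat\theta_{-i}$ and $q$.
\end{definition}

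\subsection{Failure of the PEV-Based Mechanism}
The PEV-based mechanism chooses an optimal allocation for the reports and charges
\[
x_i^{PEV}=h_i(\hat\theta_{-i})-\sum_{j\ne i}\hat v_j(S)+\hat c(A\setminus E_i).
\]
If the others are truthful, $i$'s utility is the welfare minus $h_i$. The mechanism is thus efficient and ex-post truthful for every $V$.

It is not truthful even for a single job. Let $V(S)=1$ for all $S\neq\emptyset$, and take $h_i=0$. Worker 1 has $(c,p)=(0.2,0.5)$. Worker 2 reports $(0.1,0.5)$, but her true PoS is $q$. If worker 1 is truthful, she is the backup and obtains $0.2+0.7q$. If she reports zero cost, she goes first and obtains $0.25+0.5q$. Lying is better when $q<1/4$, because she is charged for attempts that she expects to be wasted.

\section{Applicability of Dominant-Strategy Mechanisms}
The example suggests charging an agent for her colleagues' \emph{successes}, at their reported cost per success. We show that this works under the following condition.

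\begin{definition}\label{def:gs}
$V$ satisfies \textbf{gross substitutes} if it is submodular and, for all $B\subseteq E$ and distinct $a,b,d\notin B$,
\begin{equation}\label{eq:gs}
V(Bbd)+V(Ba)\le\max\{V(Bab)+V(Bd),\;V(Bad)+V(Bb)\},
\end{equation}
where $Bbd$ abbreviates $B\cup\{b,d\}$, and so on.
\end{definition}

This is equivalent to the definition of Kelso and Crawford (Reijnierse, van Gellekom and Potters 2002). It covers unit demand, weighted matroid ranks, and the value of optimally matching completed tasks to requests. It is preserved by adding additive functions and by summing over disjoint groups of tasks. Thus several requesters can have private gross substitutes valuations over their own groups, with additive externalities between groups.

We use one published result (Dress and Terhalle 1995; Paes Leme 2017).

\medskip\noindent\textbf{Greedy property.} \emph{Let $V$ satisfy gross substitutes and let $r$ be any price vector. Start from $S=\emptyset$ and repeatedly add an element that maximises $V(S\cup\{e\})-V(S)-r_e$, as long as this maximum is positive. The final set maximises $V(S)-r(S)$.}
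\medskip

By Definition~\ref{def:gs}, the same holds for the restriction of $V$ to any subset of $E$. For a type profile, write
\[
f(S)=V(S)-r(S),\qquad D(R)=\max_{S\subseteq R}f(S).
\]
The next lemma is the binary case of the amortisation of Kleinberg et al.\ (2016).

\begin{lemma}\label{lem:cost}
For every allocation and task $e$, the variables $c_e\mathbf 1[e\in A]$ and $r_e\mathbf 1[e\in S]$ have the same expectation given $R\setminus\{e\}$. Hence the welfare of every allocation is $\Ex f(S)$, and $W\le\Ex D(R)$.
\end{lemma}
\begin{proof}
Whether $e$ is attempted is determined by $R\setminus\{e\}$. If it is attempted, it is completed with probability $p_e$.
\end{proof}

\subsection{Gross Substitutes is Sufficient for Truthfulness}
The mechanism $\mathcal M^{GS}$ works as follows. Given the completed set $S$, it finds an unattempted task that maximises $\hat V(S\cup\{e\})-\hat V(S)-\hat r_e$. It attempts this task if the maximum is positive, and stops otherwise. At the end it charges
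\begin{equation}\label{eq:pay}
x_i=h_i(\hat\theta_{-i})-\sum_{j\ne i}\hat v_j(S)+\hat r(S\setminus E_i).
\end{equation}

\begin{theorem}\label{thm:suff}
If every possible total valuation satisfies gross substitutes, then $\mathcal M^{GS}$ is efficient and truthful. It is individually rational when $h_i=0$.
\end{theorem}
\begin{proof}
Fix a state $R$. At every step, all tasks of $R\setminus S$ are still unattempted. So each successful task has the largest reported marginal surplus in $R\setminus S$, and this surplus is positive. When the mechanism stops, no task in $R\setminus S$ has positive marginal surplus. The successes therefore form a greedy run on $R$, and
\begin{equation}\label{eq:pointwise}
S\text{ maximises }\hat V(Y)-\hat r(Y)\text{ over }Y\subseteq R,\text{ in every state }R.
\end{equation}
With truthful reports the welfare is $\Ex D(R)$, which is optimal by Lemma~\ref{lem:cost}.

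Now fix $i$, the others' reports and $R\setminus E_i$. Define $f$ and $D$ from the profile $(\theta_i,\hat\theta_{-i})$. Apply Lemma~\ref{lem:cost} to the tasks of $i$. Whatever she reports, her expected utility is
\[
\Ex\Big[v_i(S)-r(S\cap E_i)+\sum_{j\ne i}\hat v_j(S)-\hat r(S\setminus E_i)\Big]-h_i=\Ex f(S)-h_i,
\]
where the expectation is over her own results. This is at most $\Ex D(R)-h_i$, and by \eqref{eq:pointwise} the truthful report attains the bound. Averaging over $R\setminus E_i$ gives truthfulness for every $q$. Finally, $D(R)\ge f(\emptyset)=0$.
\end{proof}

\subsection{Gross Substitutes is also Necessary}
We need two lemmas. The first is the usual convexity argument (see Frongillo and Kash 2012).

\begin{lemma}\label{lem:env}
Let agent $i$ have a single task $b$. Fix $v_i$, the others' reports, $q$, and an interval $J\subseteq(0,1]$. Suppose that truthful reporting is optimal for every $(c,p)\in[0,\infty)\times J$. Let $U(c,p)$ be her truthful utility and $X(c,p)$ the probability, under $q$, that $b$ is attempted. Then $U$ is convex,
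\[
U(c,p)-U(c',p)=\int_c^{c'}X(t,p)\,dt,
\]
and $U$ has the same value at all types with $X=0$.
\end{lemma}
\begin{proof}
The utility of a fixed report is an affine function of the true $(c,p)$. Its slope in $c$ is minus the probability that $b$ is attempted. $U$ is the maximum of these functions and is attained by the truthful report. So $U$ is convex and $1$-Lipschitz in $c$, with subgradient $-X$ in $c$, which gives the integral. A report with $X=0$ gives the same utility to every type. Any two types with $X=0$ can imitate each other, so their utilities agree.
\end{proof}

The second lemma says that any violation of gross substitutes makes two tasks complementary once the remaining tasks are optimised.

\begin{lemma}\label{lem:comp}
If a monotone $V$ violates gross substitutes, there are distinct tasks $b,d$ and prices $r_e\ge0$ for the other tasks such that the function
\[
F(Z)=\max_{Y\subseteq E\setminus\{b,d\}}\big(V(Z\cup Y)-r(Y)\big),\qquad Z\subseteq\{b,d\},
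\]
satisfies $\kappa:=F(bd)+F(\emptyset)-F(b)-F(d)>0$.
\end{lemma}
\begin{proof}
If $V$ is not submodular, there are $B,b,d$ with $V(Bbd)+V(B)>V(Bb)+V(Bd)$. Price $B$ at zero and all other tasks above $V(E)$. Then $F(Z)=V(B\cup Z)$, as required.

Otherwise \eqref{eq:gs} fails for some $B,a,b,d$. Use the same prices, except that
\[
r_a=\max\{V(Bab)-V(Bb),\;V(Bad)-V(Bd)\}\ge0.
\]
Then $F(b)=V(Bb)$ and $F(d)=V(Bd)$, while $F(bd)\ge V(Bbd)$ and $F(\emptyset)\ge V(Ba)-r_a$. Thus $\kappa$ is at least the left side of \eqref{eq:gs} minus its right side, which is positive.
\end{proof}

\begin{theorem}\label{thm:nec}
Suppose that each agent has at most one task and that some possible total valuation violates gross substitutes. Then, for every $\delta>0$, no efficient mechanism is $\delta$-truthful.
\end{theorem}
\begin{proof}
We may assume $\delta\le1/4$. Fix valuations whose total violates gross substitutes, and take $b,d,F$ from Lemma~\ref{lem:comp}. Choose the unit of money so that $\kappa=4$. Give each task other than $b,d$ PoS $1$ and cost $r_e$. Give $d$ the parameters
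\[
p_d=\tfrac12,\qquad c_d=\tfrac12\big(F(d)-F(\emptyset)\big)+1.
\]
Let $b$ have parameters $(c,p)$ with $c\ge0$ and $p\in J=[\frac23-\delta,\frac23+\delta]$. Put $\beta=F(b)-F(\emptyset)\ge0$ and $s=c-p\beta$.

Attempts of the other tasks reveal nothing, so every allocation induces a decision tree on $\{b,d\}$. Its welfare is at most that of the induced tree under valuation $F$. This bound can be attained by attempting the best set $Y$ at the end. Hence an optimal allocation induces an optimal tree for $F$.

Attempting $d$ gains $1$ in expectation if $b$ has been completed, and $-1$ otherwise. Attempting $b$ gains $4p-s$ if $d$ has been completed, and $-s$ otherwise. Relative to $F(\emptyset)$, the best trees that attempt nothing, start with $b$, and start with $d$ are therefore worth
\[
0,\qquad p-s,\qquad -1+\tfrac12(4p-s)^++\tfrac12(-s)^+.
\]
The third is below the second if $s\le0$, and is negative if $s\ge4p$. In between it equals $2p-1-s/2$. Comparing the three values shows that every optimal allocation behaves as follows.
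\begin{itemize}
\item If $s<\min\{p,2-2p\}$, it attempts $b$ for sure.
\item If $2-2p<s<4p-2$, it attempts $b$ exactly when $d$ succeeds.
\item If $s>\max\{p,4p-2\}$, it never attempts $b$.
\end{itemize}
For each $p$, these cases cover all but at most two values of $c$.

Now let the owner of $b$ believe that $q_d=\frac12-\delta$, and that all remaining tasks have PoS $1$, as reported. In the three cases, $X$ equals $1$, $q_d$ and $0$. If the mechanism is efficient and $\delta$-truthful, Lemma~\ref{lem:env} gives a constant $C$ such that, for all $p\in J$,
\begin{align*}
U(0,p)&=C+\int_0^\infty X(c,p)\,dc\\
&=C+p\beta+(1-q_d)\min\{p,2-2p\}+q_d\max\{p,4p-2\}\\
&=C+p(\beta+1)-2\delta\,(3p-2)^+.
\end{align*}
The slope of this function drops by $6\delta$ at $p=2/3$. This contradicts the convexity of $U$.
\end{proof}

At $\delta=0$ the kink disappears, which is why PEV works. The two theorems show that this cancellation is all or nothing.

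\begin{corollary}\label{cor:main}
If each agent has at most one task, the following are equivalent.
\begin{enumerate}
\item Every possible total valuation satisfies gross substitutes.
\item Some efficient mechanism is truthful.
\item Some efficient mechanism is $\delta$-truthful for some $\delta>0$.
\end{enumerate}
\end{corollary}

\subsection{Conditions for Achieving Individual Rationality}
Taking $h_i=0$ makes $\mathcal M^{GS}$ individually rational but expensive. Consider procurement with a public $V$. A mechanism has \textbf{no deficit} if, under truthful reports, the expected total paid to the workers is at most $\Ex V(S)$. The next mechanism estimates the pivot payments by randomly leaving workers out, an idea of Babaioff, Kleinberg and Slivkins (2015) and Wilkens and Sivan (2012).

\begin{proposition}
In procurement with a public gross substitutes valuation, for every $\varepsilon\in(0,1)$ there is a truthful, individually rational mechanism with no deficit that guarantees $1-\varepsilon$. This fails for $\varepsilon=0$, already for two single-task workers and $V(S)=\mathbf 1[S\ne\emptyset]$.
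\end{proposition}
\begin{proof}
Keep each worker independently with probability $1-\varepsilon$, and let $K$ be the set kept. Run the allocation of $\mathcal M^{GS}$ on their tasks. Pay a kept worker $i$ the amount $V(S)-\hat r(S\setminus E_i)$. Charge each dropped worker $\frac{1-\varepsilon}{\varepsilon}(V(S)-\hat r(S))$.

A dropped worker cannot affect her charge, so truthfulness follows as in Theorem~\ref{thm:suff}. Write $D_K=D(R\cap\bigcup_{j\in K}E_j)$, computed from $(\theta_i,\hat\theta_{-i})$. The truthful utility of $i$ is
\[
\Ex\big[\mathbf 1[i\in K]\,(D_K-D_{K\setminus\{i\}})\big]\ge0.
\]
Now let all reports be truthful. We have $D_K=f(S)$ and $D_{K\setminus\{i\}}\ge f(S\setminus E_i)$. Since $f$ is submodular, $\sum_i(f(S)-f(S\setminus E_i))\le f(S)$. So the workers' utilities sum to at most the welfare, and there is no deficit.

For the guarantee, let $S^*$ attain $D(R)$, and let $\mu_i$ be the marginal $f$-value of $S^*\cap E_i$ given $S^*\cap\bigcup_{j<i}E_j$. Submodularity gives $D_K\ge\sum_{i\in K}\mu_i$. The right side has expectation $(1-\varepsilon)D(R)$ over $K$.

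For the last claim, take an efficient, truthful and individually rational mechanism. Fix a type of worker 2 with $p_2<1$ and $0<r_2<1$. Apart from ties, task 1 is attempted when $r_1<1$ if task 2 would fail, and when $r_1<r_2$ if it would succeed. By Lemma~\ref{lem:env}, worker 1's utilities in these two states are
\[
C_0+(p_1-c_1)^+\quad\text{and}\quad C_1+(p_1r_2-c_1)^+.
\]
Individual rationality gives $C_0\ge0$. At $(c_1,p_1)=(0,1)$ task 2 is never attempted, so the two utilities agree and $C_1=C_0+1-r_2$. Her expected utility is therefore $C_0+\Ex D(R)\ge W$. By symmetry, each worker receives at least $W>0$ whenever both have $p_e<1$ and $0<r_e<1$. This is a deficit.
\end{proof}

\section{Extension to Trust-Based Environments}
Ramchurn et al.\ (2009) and Zhao et al.\ (2015) let agents report opinions about each other's PoS. Their agents evaluate outcomes using the aggregate of these opinions, so they end up agreeing. We ask what happens if a little disagreement remains.

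Add to the type of agent $i$ an \textbf{opinion} $q^i\in[0,1]^{E\setminus E_i}$. She still knows her own PoS, and she uses $q^i$ to evaluate her utility. Opinions are reported, and both allocations and payments may depend on them. Welfare is measured with the true PoS. Call a profile \textbf{$\delta$-close} if every opinion is within $\delta$ of the corresponding true PoS.

\begin{corollary}\label{cor:trust}
Let $\delta>0$ and let each agent have at most one task. There is a mechanism that is efficient, and in which truthful reporting is an equilibrium, at every $\delta$-close profile if and only if every possible total valuation satisfies gross substitutes.
\end{corollary}
\begin{proof}
For sufficiency, ignore the opinions and run $\mathcal M^{GS}$. For necessity, use the types in the proof of Theorem~\ref{thm:nec}. Fix the opinion of the owner of $b$ to be the vector $q$ used there. Let all other agents hold the opinion $2/3$ about $b$ and correct opinions about the remaining tasks. Since $p\in J$, all these profiles are $\delta$-close. That proof uses only deviations among them, so it gives the same contradiction.
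\end{proof}

Thus the impossibility holds even if the other agents can tell the mechanism each worker's PoS to within $\delta$.

\section{Welfare Guarantees without Gross Substitutes}
We now drop exact efficiency and consider procurement from $m$ workers with one task each. The impossibility results allow randomisation and assume neither individual rationality nor a budget.

\subsection{When Every Task is Essential}
\begin{theorem}\label{thm:and}
For the public valuation $V(S)=\mathbf 1[S=E]$, the best guarantee of a truthful mechanism is exactly $1/m!$. For $m\ge2$, no deterministic truthful mechanism has a positive guarantee.
\end{theorem}
\begin{proof}
For an ordering $\sigma$ of $E$, let $\tau_\sigma$ attempt the tasks in that order until one fails. Let $w_\sigma$ be its welfare and $M(\theta)=\max_\sigma w_\sigma$. An allocation that can complete $E$ follows some $\sigma$ as long as its attempts succeed, and has welfare at most $w_\sigma$. Hence $W=\max\{0,M\}$.

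For a worker $i$ of type $(c,p)$, we can write
\begin{equation}\label{eq:line}
w_\sigma=a\,(g(p)-c),\qquad g(p)=py-z/a.
\end{equation}
Here $a>0$ is the probability that she is reached, $z\geq 0$ is the expected cost of the tasks before her, and $y$ is the welfare of continuing after her success. These three numbers depend only on $\sigma$ and the others' types.

\emph{(Achievability.)} Draw $\sigma$ uniformly. Run $\tau_\sigma$ if the reported $w_\sigma$ is positive, and do nothing otherwise. This guarantees $1/m!$. Pay a worker $g(1)$ if she succeeds, $g(0)$ if she fails, and nothing if she is not called. Her utility from $\tau_\sigma$ is $g(p)-c$ times a probability that she cannot influence. A truthful report starts $\tau_\sigma$ exactly when $g(p)-c>0$, so the mechanism is truthful.

\emph{(Impossibility.)} Take a truthful mechanism with guarantee $\alpha>0$. Consider profiles with all $c_e>0$ and $p_e<1$, and call $\gamma_e=c_e/(1-p_e)$ the \emph{index} of $e$. Placing $e$ just before $e'$, rather than just after, adds a positive multiple of $\gamma_e-\gamma_{e'}$ to the expected cost. So the best orderings are exactly those \emph{sorted} by non-decreasing index. Call a profile \emph{critical} if $M=0$. We use two facts.
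\begin{enumerate}
\item[(a)] If $M(\theta)<0$, the mechanism attempts nothing, since every nonempty allocation has negative welfare.
\item[(b)] Let $\theta$ tend to a critical $\theta^*$. With probability $1-o(1)$, the mechanism chooses the empty allocation or some $\tau_\sigma$ with $\sigma$ sorted at $\theta^*$. Indeed, each of the finitely many other allocations has negative welfare at $\theta^*$, while $W(\theta)\to0$ and the mechanism's welfare is nonnegative.
\end{enumerate}

For nonempty $H\subseteq E$, an \emph{$H$-profile} is one in which the tasks of $H$ share the largest index and the other tasks have distinct smaller indices. Let $P_H=\prod_{e\in H}p_e$, and let $\lambda(\theta)$ be the probability that the mechanism attempts anything.

\medskip\noindent\emph{Claim.} Let $\theta^*$ be a critical $H$-profile and $k=|H|$. If $\theta\to\theta^*$ through $H$-profiles with $M(\theta)>0$, then $\liminf\lambda(\theta)\ge\alpha\,k!\,P_H(\theta^*)^k$.
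\medskip

We use induction on $k$. For $k=1$, the mechanism's welfare is at most $\lambda W$, so $\lambda\ge\alpha$.

Let $k\ge2$. Fix such a $\theta$ near $\theta^*$ and a task $i\in H$, which we identify with its owner. Hold $\theta_{-i}$ fixed. Apply Lemma~\ref{lem:env} in the state in which the tasks outside $H$ would succeed and those in $H\setminus\{i\}$ would fail. Call the resulting functions $U$ and $X_i$. By (a) and continuity in $c$, we can subtract a constant so that $U=0$ whenever $c>0$ and $M\le0$.

Take $a$ and $g$ from \eqref{eq:line} for a sorted ordering in which $i$ is the first task of $H$. Put $\eta=g(p_i)-c_i=M(\theta)/a>0$.

\emph{Step 1: a nearby profile with a smaller tie.} At $\theta^*$ we have $g(p_i)=c_i>0$, and hence $y>0$. So $g(p)/(1-p)$ is strictly increasing near $p_i^*$. Choose $p'$ slightly below $p_i^*$. Then the index $g(p')/(1-p')$ is positive, exceeds all indices outside $H$, and is below the index of $H\setminus\{i\}$. By continuity, the same $p'$ works for all $\theta$ near $\theta^*$.

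Consequently, for all $p$ near $p'$, giving $i$ the type $(g(p),p)$ produces a critical $(H\setminus\{i\})$-profile, and $U(g(p),p)=0$. Its sorted orderings all attempt $i$ in our fixed state. The induction hypothesis and (b) give
\[
\liminf_{t\downarrow0}X_i(g(p')-t,p')\ge\Lambda:=\alpha\,(k-1)!\,P_{H\setminus\{i\}}^{\,k-1}.
\]
By Lemma~\ref{lem:env}, $U(g(p')-t,p')\ge(\Lambda-o(1))\,t$ as $t\downarrow0$.

\emph{Step 2: transferring the bound to $\theta$.} For small $\mu>0$, let $p''=(p'-\mu p_i)/(1-\mu)$, which is near $p'$. Since $g$ is affine,
\[
(g(p')-\mu\eta,\;p')=\mu\,(c_i,p_i)+(1-\mu)\,(g(p''),p'').
\]
Convexity gives $U(g(p')-\mu\eta,p')\le\mu\,U(c_i,p_i)$. Letting $\mu\downarrow0$ yields $U(c_i,p_i)\ge\Lambda\eta$.

Every ordering reaches $i$ with probability at least $aP_{H\setminus\{i\}}$. So raising $c_i$ by $\Delta=\eta/P_{H\setminus\{i\}}$ makes $M\le0$. The type $(c_i+\Delta,p_i)$ thus has utility zero, and it could imitate $(c_i,p_i)$. Hence $U(c_i,p_i)-\Delta X_i(\theta)\le0$, and
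\begin{equation}\label{eq:first}
X_i(\theta)\ge\Lambda P_{H\setminus\{i\}}\ge\alpha\,(k-1)!\,P_H^k.
\end{equation}

\emph{Step 3: summing over $H$.} An ordering sorted at $\theta^*$ attempts $i$ in the state defining $X_i$ only if $i$ is its first task in $H$. By (b),
\begin{equation}\label{eq:sum}
\sum_{i\in H}X_i(\theta)\le\lambda(\theta)+o(1).
\end{equation}
Together with \eqref{eq:first}, this proves the claim.

Finally, give every task PoS $p$, and let their common cost increase to the critical value $(1-p)p^m/(1-p^m)$. The claim with $H=E$ gives $\alpha\,m!\,p^{m^2}\le1$. Letting $p\to1$ gives $\alpha\le1/m!$. If the mechanism is deterministic and $m\ge2$, then \eqref{eq:first} forces $X_i(\theta)=1$ for every $i$, contradicting \eqref{eq:sum}.
\end{proof}

\subsection{When the Valuation is Submodular and Private}
Diminishing returns might seem close enough to gross substitutes to allow a constant guarantee. With a strategic requester they are not. Our construction uses hidden random sets, as in lower bounds for value queries (e.g., Mirrokni, Schapira and Vondr\'ak 2008). Here the mechanism is told the whole valuation, and it is truthfulness that prevents it from using this information. Recall that $\log^*m$ is the number of times $\log_2$ must be applied to $m$ to reach at most $1$.

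\begin{theorem}\label{thm:sub}
Suppose that the requester may have any monotone submodular valuation. Some truthful mechanism guarantees $1/m$. Every truthful mechanism guarantees at most $O(3^{\log^*m}\log^*m\,/\,m)$.
\end{theorem}
\begin{proof}
\emph{(Achievability.)} Replace the reported $v$ by $\tilde v(S)=\max_{e\in S}v(\{e\})$, with $\tilde v(\emptyset)=0$, and run $\mathcal M^{GS}$. It attempts tasks in decreasing order of $v(\{e\})-r_e$. After a success, no remaining task has positive marginal surplus. So $|S|\le1$ under all reports, and each true valuation agrees with its unit-demand version on $S$. Truthfulness follows from Theorem~\ref{thm:suff}. The welfare is $\Ex\max_{e\in R}(v(\{e\})-r_e)^+$. By submodularity, this is at least $\Ex D(R)/m\ge W/m$.

\emph{(Impossibility.)} Take a truthful mechanism with guarantee $\alpha>0$, and let $m$ be large. Put $t=\log^*m$, $s_1=1$ and $s_{j+1}=2^{s_j}$, so that $s_t<m\le s_{t+1}$.

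Given levels $\ell:E\to\{1,\dots,m\}$, call $S$ \emph{admissible} if $|S|\le\ell(e)$ for all $e\in S$. Subsets of admissible sets are admissible. Let $n_\ell(S)$ count the inadmissible subsets of $S$. For a large $K$, set $\rho=2^mK$ and
\[
v_\ell(S)=(\rho+1)|S|-Kn_\ell(S)+\xi(S).
\]
Here $\xi$ is a monotone submodular function with $\xi(\emptyset)=0$ and $0\le\xi\le1$, chosen below. The function $n_\ell$ is a sum of functions $\mathbf 1[Y\subseteq S]$, so it is supermodular. Its increments are below $2^m$. Hence $v_\ell$ is monotone and submodular.

Fix all workers' reports at $p=1-1/m^2$ and $c=p\rho$. By Lemma~\ref{lem:cost}, the welfare under $v_\ell$ is
\begin{equation}\label{eq:welf}
\Ex\big[\,|S|-Kn_\ell(S)+\xi(S)\big].
\end{equation}
This must be nonnegative, and every state has probability at least $m^{-2m}$. So in every state the completed set is admissible with probability $1-o(1)$. Throughout, $o(1)$ refers to $K\to\infty$ with $m$ fixed, uniformly in $\ell$ and $\xi$.

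\emph{Step 1: in state $R$, only values on subsets of $R$ matter.} Let $y(S\mid v,R)$ be the probability of completing $S$ in state $R$ when the requester reports $v$. Let $x(v,R)$ be her expected payment. For a real function $\phi$ on the nonempty subsets of $R$, define
\[
U_R(\phi)=\sup_v\Big(\sum_{\emptyset\ne S\subseteq R}y(S\mid v,R)\,\phi(S)-x(v,R)\Big).
\]
By truthfulness in state $R$, the supremum at $\phi=v|_R$ is attained by $v$. So $U_R$ is finite, convex and Lipschitz, and $y(\cdot\mid v,R)$ is a subgradient at $v|_R$. If $U_R$ is differentiable at $v|_R$, then all valuations that agree with $v$ on the subsets of $R$ give the same distribution in state $R$.

Let $v^j$ denote $v_\ell$ for the constant level function $\ell\equiv s_j$. Convex functions are differentiable almost everywhere. The allowed functions $\xi$ form a set with nonempty interior, which contains $\frac12\sqrt{|S|/m}$. So we can choose $\xi$ such that every $U_R$ is differentiable at $v^j|_R$ for every $j\le t$.

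\emph{Step 2: hiding a valuable set.} Choose a uniformly random chain $E=I_1\supset I_2\supset\dots\supset I_{t+1}$ with $|I_{j+1}|=\lfloor|I_j|/3\rfloor$. Put $B_j=I_j\setminus I_{j+1}$, so that $|B_j|\ge2|I_{j+1}|$. Give level $s_j$ to the tasks in $B_j$ and level $m$ to those in $I_{t+1}$.

Suppose that the requester reports $v_\ell$ and that, in state $E$, the mechanism completes an admissible set of more than $s_j$ tasks. Then its first $s_j$ attempts form a set $Y\subseteq I_{j+1}$. The same decision tree makes the same first attempts in state $R=Y\cup B_j$.

A subset of this $R$ is admissible exactly when its size is at most $s_j$, because any larger subset meets $B_j$. This has two consequences. First, except on an event of probability $o(1)$, the tree completes exactly $Y$ in state $R$. Second, $v_\ell$ and $v^j$ agree on all subsets of $R$. By Step 1,
\[
\Pr[\,|S|>s_j\text{ in state }E\,]\le\sum_{Y\subseteq I_{j+1},\,|Y|=s_j}y(Y\mid v^j,Y\cup B_j)+o(1).
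\]

If $s_j>|I_{j+1}|$, the sum is empty. Otherwise, average over the chain and a uniformly random $Y$. Given $Y\cup B_j$, the set $Y$ is uniform among its subsets of size $s_j$, and $v^j$ does not depend on the chain. The average of the sum is therefore at most
\[
\binom{|I_{j+1}|}{s_j}\Big/\binom{|B_j|+s_j}{s_j}\le2^{-s_j}.
\]

\emph{Step 3: comparing welfare.} We have $|S|\le1+\sum_{j\le t}s_{j+1}\mathbf 1[|S|>s_j]$. So the average number of tasks completed in state $E$ is at most $1+t+o(1)$. The other states have total probability at most $1/m$, and $\xi\le1$. Hence the average of \eqref{eq:welf} is at most $t+3+o(1)$.

On the other hand, attempting all of $I_{t+1}$ gives welfare at least $p\lfloor m/3^t\rfloor$ for every chain. Letting $K\to\infty$ yields $\alpha\le(t+3)/(p\lfloor m/3^t\rfloor)$.
\end{proof}

\section{Discussions}
\subsection{Link to General Interdependent Valuations}
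Without verification, deterministic ex-post implementation is generically trivial when signals are multidimensional (Jehiel et al.\ 2006). Payments that depend on observed results avoid this obstacle (Zhao et al.\ 2015; Bergemann et al.\ 2024). Theorem~\ref{thm:nec} shows that, in our model, this escape can require exact agreement about the distribution of those results. It is close in spirit to the limits on locally robust implementation of Jehiel, Meyer-ter-Vehn and Moldovanu (2012). Their agents' perturbed beliefs concern types, whereas ours concern execution.

\subsection{When Agents are Not Risk-Neutral}
The proof of Theorem~\ref{thm:suff} averages only over an agent's own results. An agent without tasks therefore does best by being truthful in every single state, whatever her attitude to risk. A worker may hold any beliefs about her colleagues' results, including correlated ones, provided that she regards them as independent of her own. The proof still needs her to be risk-neutral about her own execution, and efficiency still refers to expected welfare.

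\subsection{Challenge of the Efficient Allocation Design}
Although an allocation may be an exponentially large tree, $\mathcal M^{GS}$ executes an optimal one with $O(m^2)$ evaluations of the total valuation. Easy optimisation alone does not give dominant strategies, however. For the valuation of Theorem~\ref{thm:and}, sorting by $c_e/(1-p_e)$ finds an optimal allocation, yet the best truthful guarantee is $1/m!$.

\section{Conclusions}
We characterised when adaptive task allocation can be efficient without agents having to believe each other's reports. For independent tasks that can be attempted in any order, a monotone total valuation and at most one task per agent, the condition is gross substitutes. The same condition is needed to tolerate any disagreement at all. We also determined the best truthful guarantee exactly when every task is essential, and up to a factor $2^{O(\log^*m)}$ for a private submodular valuation.

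Our characterisation does not cover precedence constraints, deadlines or non-binary results. When agents own several tasks, we proved only that gross substitutes is sufficient. It also remains open whether a constant guarantee is possible for \emph{public} submodular valuations, since the bound in Theorem~\ref{thm:sub} uses the requester's incentives.

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1em}\setlength{\itemindent}{-1em}\setlength{\itemsep}{0pt}}
\item Babaioff, M.; Kleinberg, R.; and Slivkins, A. 2015. Truthful mechanisms with implicit payment computation. \emph{Journal of the ACM} 62(2).
\item Babaioff, M.; Sharma, Y.; and Slivkins, A. 2014. Characterizing truthful multi-armed bandit mechanisms. \emph{SIAM Journal on Computing} 43(1).
\item Bergemann, D.; Bojko, M.; D\"utting, P.; Paes Leme, R.; Xu, H.; and Zuo, S. 2024. Data-driven mechanism design: Jointly eliciting preferences and information. arXiv:2412.16132.
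\item Cai, Y.; Mahdian, M.; Mehta, A.; and Waggoner, B. 2013. Designing markets for daily deals. arXiv:1310.0548.
\item Choi, M. 2026. Understanding Pandora's rule: Why it works and when it works. arXiv:2612.02097.
\item Conitzer, V., and Vidali, A. 2014. Mechanism design for scheduling with uncertain execution time. In \emph{AAAI}.
\item Dress, A., and Terhalle, W. 1995. Well-layered maps: A class of greedily optimizable set functions. \emph{Applied Mathematics Letters} 8(5).
\item Frongillo, R., and Kash, I. 2012. General truthfulness characterizations via convex analysis. arXiv:1211.3043.
\item Jehiel, P.; Meyer-ter-Vehn, M.; and Moldovanu, B. 2012. Locally robust implementation and its limits. \emph{Journal of Economic Theory} 147(6).
\item Jehiel, P.; Meyer-ter-Vehn, M.; Moldovanu, B.; and Zame, W. 2006. The limits of ex post implementation. \emph{Econometrica} 74(3).
\item Kelso, A., and Crawford, V. 1982. Job matching, coalition formation, and gross substitutes. \emph{Econometrica} 50(6).
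\item Kleinberg, R.; Waggoner, B.; and Weyl, E.~G. 2016. Descending price optimally coordinates search. In \emph{EC}.
\item Mirrokni, V.; Schapira, M.; and Vondr\'ak, J. 2008. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In \emph{EC}.
\item Paes Leme, R. 2017. Gross substitutability: An algorithmic survey. \emph{Games and Economic Behavior} 106.
\item Porter, R.; Ronen, A.; Shoham, Y.; and Tennenholtz, M. 2002. Mechanism design with execution uncertainty. In \emph{UAI}. arXiv:1301.0595.
\item Porter, R.; Ronen, A.; Shoham, Y.; and Tennenholtz, M. 2008. Fault tolerant mechanism design. \emph{Artificial Intelligence} 172.
\item Ramchurn, S.~D.; Mezzetti, C.; Giovannucci, A.; Rodriguez-Aguilar, J.~A.; Dash, R.~K.; and Jennings, N.~R. 2009. Trust-based mechanisms for robust and efficient task allocation in the presence of execution uncertainty. \emph{JAIR} 35.
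\item Reijnierse, H.; van Gellekom, A.; and Potters, J. 2002. Verifying gross substitutability. \emph{Economic Theory} 20.
\item Singla, S. 2018. The price of information in combinatorial optimization. In \emph{SODA}.
\item Sompolinsky, Y.; Newman, O.; Wang, X.; and Parkes, D. 2026. Opening the strategic Pandora box: Conditional transaction mechanisms. arXiv:2609.12197.
\item Stein, S.; Gerding, E.~H.; Rogers, A.; Larson, K.; and Jennings, N.~R. 2011. Algorithms and mechanisms for procuring services with uncertain durations using redundancy. \emph{Artificial Intelligence} 175.
\item Weitzman, M. 1979. Optimal search for the best alternative. \emph{Econometrica} 47(3).
\item Wilkens, C., and Sivan, B. 2012. Single-call mechanisms. In \emph{EC}.
\item Zhao, D.; Ramchurn, S.~D.; and Jennings, N.~R. 2015. Efficient task collaboration with execution uncertainty. arXiv:1509.05181.
\end{list}

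\end{document}
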